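# Algorithmic Regularization in Floating Point: A Precision Barrier for Overparametrized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, early-stopped gradient descent on an overparametrized factorization recovers the best rank-$r$ approximation of a matrix to any accuracy, provided the random initialization is small enough. We determine what remains of this when the iterates are rounded to the nearest $p$-bit floating-point numbers. For almost every matrix, as $p\to\infty$, we find the time at which each principal component is learned and the exact exponent of the early-stopping error. For $r\ge2$ the error is not monotone in the initialization size: beyond an explicit optimum, a smaller initialization is worse. For a small relative singular value gap $\delta$ and $\sigma_1\ge2\sigma_r$, even the optimal size yields only $\Theta(\delta p)$ correct bits, while the factorization with exactly $r$ columns yields $(1-o(1))p$. We make no statistical assumption on the rounding errors.

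## 1 Introduction

Given $X\in\mathbb R^{m\times n}$, consider the objective and the gradient step
$$f(F,G)=\tfrac12\|FG^\top-X\|_F^2,\qquad \mathcal G(Z)=Z-\eta\nabla f(Z),\qquad Z=\begin{pmatrix}F\\G\end{pmatrix}\in\mathbb R^{(m+n)\times k}.$$
Let $X_r$ be the best rank-$r$ approximation of $X$, and let $\delta=(\sigma_r-\sigma_{r+1})/\sigma_r$. Jiang, Chen and Ding [JCD22] proved that for any $k\ge r$ and any $\delta>0$, the iterates from a random initialization of size $\rho$ pass within $O(\rho^{\delta/(4-2\delta)})$ of $X_r$. Accuracy $\epsilon$ is thus obtained by taking $\rho=\epsilon^{\Theta(1/\delta)}$.

Such a tiny $\rho$ looks almost free. The iteration count is logarithmic in $1/\rho$, and floating-point formats store small numbers as accurately as large ones. Yet the error curves in [JCD22, Section 5.2] flatten for very small $\rho$, which the authors attribute to numerical precision. This raises a question: *how accurate can early stopping be at a given precision, and which initialization size attains that accuracy?*

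Let $u=2^{-p}$, and let $\mathrm{fl}$ round each entry to the nearest number with a $p$-bit significand and an unrestricted exponent. We study
$$Z_0=\mathrm{fl}(\rho\,\Omega),\qquad Z_{t+1}=\mathrm{fl}\big(\mathcal G(Z_t)+E_t\big),\tag{GD$_p$}$$
where $\Omega$ has i.i.d. standard Gaussian entries and $E_t$ is the error made in evaluating the step with guard bits.

**Our results.** One might expect the error to decrease with $\rho$ until it reaches $O(u)$, the accuracy of a backward stable SVD. Theorems 4.1 and 4.2 show otherwise.

> Rounding re-initializes the later components while the first one is being learned. Under overparametrization, the best error is $u^{\alpha+o(1)}$ with $\alpha$ proportional to the gap, and it is attained at one particular initialization exponent.

Writing $\rho=u^\lambda$, we compute $\alpha$ exactly as a function of $\lambda$. It increases, then decreases, and is eventually constant. The loss disappears when $k=r$. So a single superfluous column multiplies the precision needed by a factor of order $1/\delta$.

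**Analysis and challenges.** Worst-case error analysis shows that rounding cannot do more harm than this. We must show that it does this much, and there are three obstacles.

(i) *Deterministic errors.* Errors of size $O(u)$ could keep the iterates next to a rank-one trajectory forever. The only randomness available to exclude this is in the initialization.

(ii) *A long history.* The errors that matter occur after about $p$ earlier rounded steps, so limit theorems for a fixed number of steps do not apply.

(iii) *Seeds as small as the noise.* The later components start at size $u$ and are perturbed by $u$ at each step. We need their exact growth rates, together with lower bounds on the angles between them.

## 2 Related work

Sequential learning of singular components has been studied in exact arithmetic in, among others, [LLL21, CGMR20, JCD22, MV25]. The closest work is [JCD22], whose setting we adopt. Min and Vidal [MV25] give explicit learning intervals for symmetric gradient flow. In these results a smaller initialization only improves the guarantee. We use the symmetrized variables of Ye and Du [YD21], and the splitting into leading and trailing rows used in [YD21, JCD22].

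Ma, Liang and Fattahi [MLF25] show that sufficiently small injected random perturbations allow saddle escape while preserving implicit regularization. Wang and Chou [WC26] perturb the target matrix. Rounding in gradient descent has been analyzed for its effect on convergence [XMHK22], and Regis and Chewi [RC26] observe that round-off sets a floor under the sharp component of the iterates. Stochastic rounding is known to raise the small singular values of a fixed matrix [MYD26]. We know of no earlier lower bound on the effect of rounding on algorithmic regularization.

It is folklore that rounding supplies the components missing from the starting vector of the power method. Diamond and Vladimirov [DV98] prove asymptotic independence and uniformity of quantization errors as the grid is refined. Proposition B.2 is a quantitative relative of their result, for a window of growing length placed late in the run. Our volume count resembles the argument behind the data-rate theorem in control [TM04].

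## 3 Intuitions

This section is heuristic. Put
$$\mu_j=1+\eta\sigma_j,\qquad \ell_j=\log\mu_j,\qquad L=\log(1/u),\qquad \rho=u^\lambda .$$
In exact arithmetic the $j$-th component of the factors has size $\rho\mu_j^t$ until it saturates, at time $\lambda L/\ell_j$. All plateaus lengthen as $\lambda$ grows.

In floating point, each entry of $Z_t$ is dominated by the first component, so rounding adds noise of size $u\|Z_t\|$ in every direction. When the first component saturates, at time $\lambda L/\ell_1$, component $j$ therefore has size
$$\max\{u^{\lambda/\lambda_j},u\},\qquad\text{where }\ \lambda_j=\frac{\ell_1}{\ell_1-\ell_j}\quad(j\ge2).$$
From then on it grows at rate $\mu_j$, and it saturates at time $\tau_jL$, where
$$\tau_j=\min\Big\{\frac{\lambda}{\ell_j},\ \frac{\lambda}{\ell_1}+\frac1{\ell_j}\Big\}.\tag{3.1}$$

Since $\lambda_{r+1}<\lambda_r$, component $r+1$ reaches the floor $u$ before component $r$ does. For $\lambda$ between these two values, shrinking $\rho$ delays component $r$ relative to component $r+1$. The plateau at $X_r$ then gets shorter.

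## 4 Main results and analysis

### 4.1 Main theorems

Let $m\ge n$, $N=m+n$ and $d=\min\{k,n\}\ge2$, and fix a stepsize $0<\eta<1/(2\sigma_1)$. Let $w\in\mathbb R^N$ stack the leading left and right unit singular vectors of $X$.

**Assumption 1.** $\sigma_1>\dots>\sigma_n>0$.

**Assumption 2.** The vector $w$ is Diophantine: there are $c,C>0$ with $|\langle q,w\rangle|\ge c\|q\|^{-C}$ for all nonzero $q\in\mathbb Z^N$.

Both hold for Lebesgue-almost every $X$. For the second, a Gaussian $X$ satisfies $\mathbb P(|\langle q,w\rangle|\le a)\le C\sqrt a$ uniformly in $q$, and Borel–Cantelli applies.

The evaluation errors may be arbitrary, subject to the columnwise bound
$$\|(E_t)_{:,j}\|\le\beta u\,(1+\eta\|Z_t\|^2)\,\|(Z_t)_{:,j}\|\qquad(1\le j\le k).\tag{4.1}$$
If $X$ is stored and the step is evaluated with $p+p'$ bits, the usual error bounds for matrix products give (4.1) with $\beta=C(m,n,k)2^{-p'}$. The theorems require $\beta\le\beta_0$ for a constant $\beta_0=\beta_0(X,k,\eta)>0$. A fixed number of guard bits therefore suffices.

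**Theorem 4.1 (learning times).** *Suppose Assumptions 1 and 2 hold and $\beta\le\beta_0$. Fix $\lambda>0$ and run (GD$_p$) with $\rho=u^\lambda$. Let $0\le r\le d$, and let $I$ be a compact subinterval of $(\tau_r,\tau_{r+1})$, where $\tau_0=0$ and the right endpoint is read as $\infty$ if $r=d$. Then, as $p\to\infty$,*
$$\max_{t/L\in I}\|F_tG_t^\top-X_r\|\to0\quad\text{in probability.}$$

For $2\le r<d$ define
$$\hat\delta=1-\frac{\ell_{r+1}}{\ell_r},\qquad g=-\log\big(1-\eta(\sigma_r-\sigma_{r+1})\big),\qquad \chi=\frac{2(\ell_{r+1}+g)}{2\ell_{r+1}+g}\in(1,2),$$
$$\alpha_r(\lambda)=\chi\,\ell_{r+1}(\tau_{r+1}-\tau_r)=\chi\cdot\begin{cases}\hat\delta\lambda,&\lambda\le\lambda_{r+1},\\ 1-(1-\hat\delta)\lambda/\lambda_r,&\lambda_{r+1}\le\lambda\le\lambda_r,\\ \hat\delta,&\lambda\ge\lambda_r.\end{cases}$$

**Theorem 4.2 (early-stopping error).** *In the setting of Theorem 4.1, fix any $K>\tau_d$ and let $\mathcal E_r=\min_{t\le KL}\|F_tG_t^\top-X_r\|$. For $2\le r<d$,*
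$$\frac{\log(\mathcal E_r+\rho+u)}{\log u}\to\min\{\alpha_r(\lambda),\lambda,1\}\quad\text{in probability.}$$
*For $r=d$ and $K$ large enough, the limit is $\min\{\lambda,1\}$.*

**Corollary 4.3 (precision barrier).** *Let $2\le r<d$ and $\alpha_r^*=\chi\hat\delta\lambda_{r+1}$. Then*
$$\tfrac23\,\delta\le\alpha_r^*\le\frac{3\delta\,\sigma_1}{\sigma_1-\sigma_{r+1}}.$$
*If $\alpha^*_r<1$, then $\mathcal E_r=u^{\alpha_r(\lambda)+o(1)}$ in probability for every $\lambda>0$. The exponent attains its maximum $\alpha_r^*$ only at $\lambda=\lambda_{r+1}$.*

*Proof.* Concavity of the logarithm and $\mu_1<3/2$ give $\frac23\delta\le\hat\delta\le\delta$ and $1<\lambda_{r+1}\le\frac32\sigma_1/(\sigma_1-\sigma_{r+1})$. If $\alpha_r^*<1$, then $\alpha_r(\lambda)\le\min\{\alpha_r^*,\chi\hat\delta\lambda\}<\min\{1,\lambda\}$. Now apply Theorem 4.2. ∎

We make four remarks.

- *Cost of overparametrization.* Suppose $\sigma_1\ge2\sigma_r$ and $\delta<1/6$. For every $k>r$ and every $\lambda$, the best iterate has at most $(6\delta+o(1))p$ correct bits. For $k=r$ and $\lambda\ge1$, it has at least $(1-o(1))p$.
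- *Choice of initialization.* The optimal size is $\rho=u^{\ell_1/(\ell_1-\ell_{r+1})}$. Every $\lambda\ge\lambda_r$ gives the same exponent as $\rho=u$. This is smaller than the optimum by the factor $\lambda_{r+1}$, which can be arbitrarily large.
- *Stochastic rounding.* The theorems also hold for stochastic rounding; see the end of the proof of Proposition B.3.
- *The hypotheses.* Assumption 2 excludes diagonal $X$. There, if $\beta=0$, the $j$-th rows grow by at most $(1+u)\mu_j$ per step as long as $\eta\|Z_t\|^2\le2$, so no re-initialization occurs. The bound on $\beta$ excludes errors that cancel the rounding: for large $\beta$, the entrywise rounding of any bounded exact trajectory satisfies (4.1).

### 4.2 Proof sketch

*Step 1.* Until the first component saturates, the rounded run stays within $\mathrm{poly}(p)$ grid spacings of the exact run, which is nearly of rank one.

*Step 2.* Over the next $M\approx\log^2p$ steps, the positions of the exact iterates relative to the floating-point grid are jointly equidistributed. We prove this by rotating the initialization through a random angle of order $u^{2/3}$, which preserves its law.

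*Step 3.* It follows that the probability that some sequence of grid points lies in a given set is bounded by roughly the volume of that set. Each rounding step contributes a factor close to one to the volume. Keeping an unstable direction small contributes $e^{-cM}$, which outweighs the $\mathrm{poly}(p)$ possible outcomes of the earlier history. So every component leaves the noise floor, in general position.

*Step 4.* From then on worst-case error bounds suffice, and a deterministic induction gives the exact rates.

## 5 Examples

The table evaluates the formulas for $r=2$, $k\ge3$ and $\eta=0.1$. Its entries are limiting exponents, not simulation results.

| $(\sigma_1,\sigma_2,\sigma_3)$ | best $\rho$ | error at best $\rho$ | error for $\lambda\ge\lambda_2$ |
|---|---|---|---|
| $(2,\,1,\,0.99)$ | $u^{2.07}$ | $u^{0.020}$ | $u^{0.0096}$ |
| $(1.1,\,1,\,0.9)$ | $u^{5.74}$ | $u^{0.58}$ | $u^{0.10}$ |

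In the first example, each correct bit costs about fifty bits of precision. In the second, too small an initialization loses more than four fifths of the attainable bits.

## 6 Discussion

The small initialization behind algorithmic regularization is cheap in iterations but expensive in precision. Our results are asymptotic in $p$ for fixed $X$, and we have not made the $o(1)$ terms effective at $p=53$. Two questions remain open: whether the guard bits can be removed for a given order of evaluation, and whether initializing different columns at widely different scales avoids the barrier.

## Organization of Appendix

Appendix A sets up notation and deduces the theorems from the propositions in Appendix B. Appendix C contains the auxiliary lemmas.

## A Proof of Theorems 4.1 and 4.2

**Randomization.** Let $\Xi$ be a $k\times k$ skew-symmetric matrix with i.i.d. standard Gaussian entries above the diagonal. Let $\xi$ be uniform on $[-1,1]$, with $\Omega,\Xi,\xi$ independent, and put $O_\xi=\exp(\xi u^{2/3}\Xi)$. Since $\Omega O_\xi$ has the law of $\Omega$, we may start from $Z_0=\mathrm{fl}(\rho\Omega O_\xi)$.

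We fix $(\Omega,\Xi)$ outside a null set and take probabilities over $\xi$ alone. Dominated convergence then removes the conditioning. Constants $C,c>0$ may depend on $X,k,\eta,\lambda,K,\Omega,\Xi$. They do not depend on $p,t,\xi$, the errors $E_t$, or the small tolerance $\gamma$ used below. Terms $o(1)$ are uniform in $t$ but may depend on $\gamma$.

**Coordinates.** Write $X=\Phi\binom{\Sigma}{0}\Psi^\top$, and define $A,B\in\mathbb R^{n\times k}$ and $J$ by
$$\Phi^\top F=\begin{pmatrix}A+B\\J\end{pmatrix},\qquad\Psi^\top G=A-B .$$
Let $W=AA^\top$, $b=(\|B\|_F^2+\|J\|_F^2)^{1/2}$ and $\Sigma_r=\mathrm{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. Let $a_j$ be the $j$-th row of $A$, and let $A_{\le j}$ and $A_{>j}$ be its leading and trailing rows. Put $s_j=\sigma_{\min}(A_{\le j})$ for $j\le d$.

When $\|A\|^2\le2\sigma_1$ and $b\le1$, expanding the update gives
$$\|FG^\top-X_r\|=\|W-\Sigma_r\|+O(b),\tag{A.1}$$
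$$A^+=A+\eta(\Sigma-W)A+O\big((b^2+u)\|Z\|\big),\tag{A.2}$$
$$\|a_j^+\|\le\mu_j\|a_j\|+C(b^2+u).\tag{A.3}$$
The last bound holds because row $j$ of the main term in (A.2) is $a_j(\mu_jI-\eta A^\top A)$.

With $Q=AB^\top-BA^\top$, we also have, up to $O(b^2+u)$,
$$B^+=B-\eta(\Sigma-W)B+\eta QA,\qquad J^+=J(I-\eta A^\top A).$$
The linear map acting on $B$ is self-adjoint, with quadratic form $\|B\|_F^2-\eta\langle B,(\Sigma-W)B\rangle-\frac\eta2\|Q\|_F^2$. If $W\preceq\Sigma+\gamma I$, its spectrum lies in $[1-3\eta\sigma_1-2\eta\gamma,\,1+\eta\gamma]$. Hence
$$b^+\le C(b+u),\qquad\text{and}\qquad b^+\le(1+C\gamma+Cb)\,b+Cu\ \text{ if }W\preceq\Sigma+\gamma I.\tag{A.4}$$
For the exact iteration, the same bounds hold without the terms in $u$.

**Scales.** Put $\vartheta=\max\{\rho,u\}$, $M=\lceil\log^2p\rceil$, and
$$t_1=\lfloor\tau_1L\rfloor,\qquad t_2=t_1+\lceil\log p\rceil,\qquad t_3=t_2+M.$$
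Note that $\exp(M^C)=u^{-o(1)}$ and $p^Ce^{-cM}\to0$. For $j\ge2$, the predicted size of row $j$ is
$$\varepsilon_j(t)=\mu_j^{\,t-\tau_jL}=\max\{u^{\lambda/\lambda_j},u\}\,\mu_j^{\,t-\tau_1L}\ \ge\ \vartheta\,\mu_j^{\,t-\tau_1L}.\tag{A.5}$$

**Proof of Theorem 4.1.** For $r=0$, use Proposition B.1. For $r\ge1$, use (A.1) and Proposition B.5. ∎

**Proof of Theorem 4.2.** The case $r=d$ follows from (A.1) and Proposition B.5(1),(5).

Let $2\le r<d$. Write $\ell=\ell_{r+1}$, $\Lambda=\tau_{r+1}-\tau_r$, $\alpha=\alpha_r(\lambda)$ and $\bar\alpha=\min\{\alpha,\lambda,1\}$. Put $\theta_*=\ell\Lambda/(2\ell+g)$ and $t_*=\lfloor(\tau_r+\theta_*)L\rfloor$. Then
$$\alpha=\ell\Lambda+g\theta_*=2\ell(\Lambda-\theta_*)=2(\ell+g)\theta_*.\tag{A.6}$$
Split $W$ into blocks after index $r$, and let $R=A_{>r}A_{\le r}^\dagger$, so that $W_{21}=RW_{11}$. Fix a small $\gamma$, and let $T_r$ be as in Proposition B.5.

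*Lower bound.* We may assume $\alpha<\min\{\lambda,1\}$, since otherwise the term $\rho+u$ gives the bound. There are three ranges of $t$.

- For $t<T_r$, we have $s_r\le\gamma$, so $\|W-\Sigma_r\|\ge\sigma_r-\gamma^2$.
- For $T_r\le t\le t_*$, Proposition B.6 gives $\|W_{21}\|\ge s_r^2\|R\|\ge u^{\alpha+O(\gamma)}$.
- For $t_*\le t\le KL$, Proposition B.5(2) gives $\|W_{22}\|\ge s_{r+1}^2\ge u^{\alpha+o(1)}$.

The term $b\le\vartheta u^{-o(1)}$ in (A.1) is negligible in each range.

*Upper bound.* At time $t_*$, the same propositions give $\|W_{21}\|+\|W_{22}\|\le u^{\bar\alpha-O(\gamma)}$. It remains to bound $y_t$, the largest absolute entry of $(W_t-\Sigma)_{11}$.

For $T_r+\gamma L\le t\le t_*$ we have $y_t=o(1)$. The other blocks enter the update of $W_{11}$ only through terms of size $O(\|W_{21}\|^2)$. By (B.3), therefore,
$$y_{t+1}\le(1-2\eta\sigma_r+o(1))\,y_t+C(\|R_t\|^2+\vartheta).$$
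The forcing term is at most $u^{\min\{2\ell\Lambda,\lambda,1\}-O(\gamma)}$, and $2\ell\Lambda\ge\alpha$. Also
$$1-2\eta\sigma_r\le(1-\eta\sigma_r/\mu_{r+1})^2=e^{-2(\ell+g)}.$$
By (A.6), $y_{t_*}\le u^{\bar\alpha-O(\gamma)}$. Apply (A.1) and let $\gamma\to0$. ∎

## B Induction steps

### B.1 The base case

Let $\omega_j$ be the rows of the $A$-part of $\Omega$; they are i.i.d. isotropic Gaussians. Write $\omega_1=zv$ with $z>0$ and $v$ a unit row vector. Let the columns of $V=V(v)\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $v^\perp$. Put
$$\varphi(y)=y(\mu_1-\eta y^2),\qquad\varphi_t=\varphi^{\circ t}(\rho z).$$
Then $\varphi_twv$ is an exact rank-one trajectory.

Bars refer to the exact trajectory $\bar Z_t=\mathcal G^{\circ t}(\rho\Omega)$. The map $\mathcal G$ commutes with right rotations, so $\bar Z_tO_\xi$ is also an exact trajectory. Put $\Delta_t=Z_t-\bar Z_tO_\xi$.

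**Proposition B.1 (first component).** *For $t\le t_3$ and $j\ge2$:*

1. *$\bar Z_t=\varphi_twv+O(u^c)$ and $\bar b_t\le e^{CM}\rho$.*
2. *$\|\bar a_j(t)\|\le C\rho\mu_j^t$ and $\bar a_j(t)V=\rho\mu_j^t(\omega_jV+O(u^c))$.*
3. *$\|\Delta_t\|\le pu\,C^{1+(t-t_1)_+}$.*
4. *$b_{t_3}\le e^{CM}\vartheta$ and $\|a_j(t_3)\|\le Cp\,\varepsilon_j(t_3)$.*

*Proof.* On a Frobenius ball of radius $a$ about $0$, the map $\mathcal G$ is $(\mu_1+Ca^2)$-Lipschitz. On bounded sets, a rounded step differs from $\mathcal G(Z)$ by $O(u\|Z\|)$.

Take a large constant $t'$. For $t\le t_1-t'$, induction gives
$$\|Z_t\|_F,\ \|\bar Z_t\|_F\le2\rho\mu_1^t\|\Omega\|_F,\qquad\|\Delta_t\|\le C(t+1)u\rho\mu_1^t,$$
because the squared radii have a small geometric sum.

In this range $\bar W\preceq\Sigma$. So (A.4) gives $\bar b_t\le C\rho$, and (A.3) gives $\|\bar a_j\|\le C\rho\mu_j^t$. The first row satisfies
$$\bar a_1^+=\bar a_1(\mu_1-\eta\|\bar a_1\|^2)+O(\rho\mu_1^t\cdot\rho^2\mu_2^{2t}),$$
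and the main term is $\mu_1$-Lipschitz. Hence $\|\bar a_1-\varphi_tv\|\le C\rho^2\mu_2^{2t}$. Since $\rho\mu_2^{t}=O(u^c)$, items 1 and 3 hold up to time $t_1-t'$.

The remaining $O(M)$ steps each multiply these differences, and $\bar b$, by at most a constant, and each adds $O(u)$ to $\Delta_t$. This proves items 1 and 3.

The first part of item 2 now follows from (A.3). By item 1, $\bar AV=O(u^c)$, so $\bar a_j^+V=\mu_j\bar a_jV+O(u^c\rho\mu_j^t)$. Summing over $O(p)$ steps gives the second part.

Finally, items 1–3 give the bound on $b$ and $\|a_j(t_1)\|\le Cp\,\varepsilon_j(t_1)$. Then (A.3) and (A.5) give item 4. ∎

By Assumption 2, $w$ has no zero entry. Almost surely, no entry of $\sqrt{\sigma_1}\,wv$ is zero or a signed power of two. By Proposition B.1 and Lemma C.2, $Z_t\to\sqrt{\sigma_1}\,wv$ uniformly for $t_2\le t\le t_3$.

In this window, therefore, each entry is rounded on a fixed arithmetic grid. The grid spacings form a matrix $uH$, where the entries of $H$ are powers of two determined by $v$, and $H_{ab}\ge\sqrt{\sigma_1}|w_av_b|$.

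Write $\odot$ and $\oslash$ for the entrywise product and quotient. Let $D=Nk(M+1)$ and
$$\Theta(\xi)=\big((\bar Z_{t_2+i}O_\xi)\oslash uH\big)_{i=0}^M,\qquad x=\big(\Delta_{t_2+i}\oslash uH\big)_{i=0}^M .$$
Since the iterates lie on the grid, $x\in\mathbb Z^D-\Theta(\xi)$.

**Proposition B.2 (equidistribution).** *Fix $\iota>0$. For all large $p$ and every compact $\mathcal B\subset\mathbb R^D$,*
$$\mathbb P\big(\mathcal B\cap(\mathbb Z^D-\Theta(\xi))\ne\emptyset\big)\le2\,\mathrm{vol}\big(\mathcal B+[-\iota,\iota]^D\big).$$

*Proof.* Entrywise, $\Theta(\xi)=\Theta(0)+\xi u^{-1/3}\dot\Theta+O(u^{1/3})$, where
$$\dot\Theta_i=(\bar Z_{t_2+i}\Xi)\oslash H=\varphi_{t_2+i}\,U+O(u^c),\qquad U=(w\,v\Xi)\oslash H.$$

We first check that $U$ is almost surely Diophantine. The direction of $v\Xi$ is uniform on the sphere. So for a nonzero integer matrix $q\in\mathbb Z^{N\times k}$, the event
$$|\langle q,w\,v\Xi\rangle|\le\|q\|^{-Nk-1}\|q^\top w\|\,\|v\Xi\|$$
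has probability $O(\|q\|^{-Nk-1})$ over $(v,\Xi)$. Borel–Cantelli and Assumption 2 show that $w\,v\Xi$ is almost surely Diophantine. Dividing entries by powers of two preserves this property.

Now let $q=(q_0,\dots,q_M)\in\mathbb Z^D$ with $0<\|q\|_\infty\le e^{M^2}$, and put $\kappa_i=\langle q_i,U\rangle$. Then $\|\kappa\|_\infty\ge e^{-CM^2}$. There are at most $e^{CM^3}$ such vectors $\kappa$. They are determined by $(v,\Xi)$, which is independent of $z$. Lemma C.2 therefore gives $|\langle q,\dot\Theta\rangle|\ge e^{-2M^7}$ for all these $q$.

It follows that the corresponding Fourier coefficients of the random point $-\Theta(0)-\xi u^{-1/3}\dot\Theta$ modulo $1$ are at most $u^{1/3}e^{2M^7}$. By Lemma C.1(a), its discrepancy is at most $e^{-M^2/2}$.

Fix $\iota'\le\iota/2$ with $1/\iota'$ an integer. Each grid cube of side $\iota'$ then has probability at most $2\iota'^D$ modulo $1$. The grid cubes that meet $\mathcal B+[-\iota/2,\iota/2]^D$ lie inside $\mathcal B+[-\iota,\iota]^D$. A union bound over them completes the proof. ∎

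For $j\ge2$ put $\zeta_j=a_j(t_3)O_\xi^{-1}/\varepsilon_j(t_3)$. Let $\zeta'$ be the $(n-1)\times(k-1)$ matrix with rows $\zeta_jV$.

**Proposition B.3 (general position).** *Let $P$ be a nonconstant polynomial in $(n-1)(k-1)$ variables, and let $0<\epsilon<\ell_n$. There is $\beta_0>0$, depending only on $X,k,\epsilon$ and $\deg P$, such that for $\beta\le\beta_0$,*
$$\mathbb P\big(|P(\zeta')|\ge e^{-\epsilon M}\text{ for every admissible choice of }(E_t)\big)\to1.$$

*Proof.* Call row $j$ *reset* if $\lambda\ge\lambda_j$. Write $[\cdot]_j$ for row $j$ of the $A$-part of a matrix. Define an affine function $\hat\zeta$ of $x_M$ by
$$\hat\zeta_j=\begin{cases}\big(\bar a_j(t_3)+u[H\odot x_M]_j\big)V/\varepsilon_j(t_3),&j\text{ reset},\\ \omega_jV,&\text{otherwise}.\end{cases}$$
By Proposition B.1 and (A.5), $\zeta'=\hat\zeta+O(u^c)$. Almost surely, fixing the non-reset rows at $\omega_jV$ leaves a nonzero polynomial in the reset rows. If it is constant, we are done, so assume it is not.

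*The bad set.* Let $\mathcal L_i$ be the derivative of $\mathcal G$ at $\varphi_{t_2+i-1}wv$, written in grid units. Put $y_i=x_i-\mathcal L_ix_{i-1}$ for $1\le i\le M$. Entrywise, $y_i$ is the sum of three terms:

- the rounding error, which is at most $1/2$;
- the evaluation error, which is at most $3\beta/\min_a|w_a|$ by (4.1);
- a linearization error, which is $O(u^c)$ by Proposition B.1.

Let $\beta_1=4\beta_0/\min_a|w_a|$. If $|P(\zeta')|<e^{-\epsilon M}$, then $x$ lies in the set $\mathcal B$ defined by
$$\|x_0\|_\infty\le p^C,\qquad\|y_i\|_\infty\le\tfrac12+\beta_1,\qquad\|\hat\zeta\|\le p^C,\qquad|P(\hat\zeta)|\le2e^{-\epsilon M}.$$
This set depends neither on $\xi$ nor on $(E_t)$.

The maps $\mathcal L_i$ are bounded, and $\hat\zeta$ is $C\mu_n^{-M}$-Lipschitz in $x_M$. So for a small fixed $\iota$, the set $\mathcal B+[-\iota,\iota]^D$ satisfies the same constraints with $2\beta_1$, $3e^{-\epsilon M}$ and a larger $C$.

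*Its volume.* The change of variables $x\mapsto(x_0,y_1,\dots,y_M)$ has determinant one. Fix all the new variables except $y_1$.

By (A.2), the derivative of $\mathcal G$ at $\varphi_twv$ acts on row $j\ge2$ of the $A$-part by right multiplication with $\mu_jI-\eta\varphi_t^2v^\top v$. Each reset row is therefore
$$\hat\zeta_j=\text{constant}+\frac{u\mu_j^{M-1}}{\varepsilon_j(t_3)}\,[H\odot y_1]_jV .$$
The scalar factor is at least $p^{-C}$. The linear map $y_1\mapsto([H\odot y_1]_jV)_{j\text{ reset}}$ is surjective and independent of $p$. So Lebesgue measure on the cube containing $y_1$ pushes forward to a density bounded by $p^C$.

In a ball of radius $p^C$, the set $\{|P|\le a\}$ has volume at most $p^Ca^{1/\deg P}$ for $a\le1$. To see this, integrate along lines on which the top-degree part of the restricted polynomial does not vanish. Consequently
$$\mathrm{vol}\big(\mathcal B+[-\iota,\iota]^D\big)\le p^C\,(1+4\beta_1)^{NkM}\,e^{-\epsilon M/\deg P}.$$
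Choose $\beta_0$ so that $4\beta_1Nk<\epsilon/\deg P$. The volume then tends to zero, and Proposition B.2 finishes the proof.

Stochastic rounding on a grid of spacing $h$ is $y\mapsto h\lfloor y/h+\upsilon\rfloor$, with $\upsilon$ uniform on $[0,1)$. Conditioning on all the variables $\upsilon$ only translates the cubes containing the $y_i$, so the same proof applies. ∎

We index $R=A_{>r}A_{\le r}^\dagger$ by pairs $(j,l)$ with $l\le r<j$.

**Proposition B.4 (base case).** *There is $\beta_0(X,k,\eta)>0$ such that, for $\beta\le\beta_0$ and with probability tending to one, the following hold at time $t_3$.*

1. *$W=\Sigma_1+o(1)$, $b\le\vartheta u^{-o(1)}$, and $\|a_j\|\le\varepsilon_ju^{-o(1)}$ for $2\le j\le n$.*
2. *For $2\le j\le d$: $s_j\ge\varepsilon_ju^{o(1)}$ and $\|A_{>j}\|+\vartheta=o(s_j)$.*
3. *For $2\le r<d$: the entry $R_{r+1,r}$ is the largest entry of $R$ in absolute value, $|R_{r+1,r}|=u^{o(1)}\varepsilon_{r+1}/\varepsilon_r$, and $\vartheta=o(s_r|R_{r+1,r}|)$.*

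*Proof.* Item 1 follows from Proposition B.1 and Lemma C.2.

Let $6\epsilon=\min\{\ell_1-\ell_2,\dots,\ell_{n-1}-\ell_n,\ell_n\}$. In this proof only, put $\varepsilon_1=1$, $\varepsilon_{n+1}=\vartheta$ and $\zeta_1=a_1O_\xi^{-1}=\varphi_{t_3}v+O(u^c)$. By (A.5) and Proposition B.1,
$$AO_\xi^{-1}=\mathrm{diag}(\varepsilon_j)\,\zeta,\qquad\|\zeta\|\le Cp,\qquad\varepsilon_{j+1}/\varepsilon_j\le e^{-6\epsilon M}\quad(1\le j\le n).\tag{B.1}$$

Let $\Gamma=\zeta\zeta^\top$ and $\Gamma'=\zeta'\zeta'^\top$, the latter indexed by $2,\dots,n$. Apply Proposition B.3 to
$$P=\det\Gamma'_{[2,d],[2,d]}\ \prod_{r=2}^{d-1}\det\Gamma'_{[2,r-1]\cup\{r+1\},\,[2,r]}.$$
The first factor is nonzero when rows $2,\dots,d$ are orthonormal. The factor indexed by $r$ is nonzero when rows $2,\dots,r$ are orthonormal and row $r+1$ equals row $r$. So $P$ is a nonzero polynomial.

Every factor is at most $p^C$ in absolute value, so every factor is at least $p^{-C}e^{-\epsilon M}$. By taking a Schur complement, the same lower bound holds for the minors of $\Gamma$ obtained by adjoining the index $1$ to both index sets.

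The principal minor gives $\sigma_{\min}(\zeta_{\le j})\ge e^{-\epsilon M}$ for $j\le d$. Hence $s_j\ge e^{-\epsilon M}\varepsilon_j$, and item 2 follows from (B.1).

Next, $R_{jl}=(\varepsilon_j/\varepsilon_l)(\zeta_{>r}\zeta_{\le r}^\dagger)_{jl}$, and the last factor is at most $e^{2\epsilon M}$ in absolute value. For $(j,l)=(r+1,r)$, Cramer's rule shows that it equals
$$\det\Gamma_{[1,r-1]\cup\{r+1\},[1,r]}\big/\det\Gamma_{[1,r],[1,r]},$$
which is at least $e^{-2\epsilon M}$ in absolute value. Item 3 follows from (B.1). ∎

### B.2 The later components

From now on we assume the conclusions of Proposition B.4, and the argument is deterministic. We may take $K>\tau_n$. Let $\mathcal S$ be the polygonal path through $\Sigma_1,\dots,\Sigma_d$. For a small fixed $\gamma>0$, let $T_j$ be the first $t\ge t_3$ with $s_j(t)>\gamma$.

**Proposition B.5 (inductive step).** *For $t_3\le t\le KL$ and $2\le j\le d$:*

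1. *$\mathrm{dist}(W_t,\mathcal S)=o(1)$ and $b_t\le\vartheta u^{-o(1)}$.*
2. *$\|A_{>j-1}(t)\|\le\varepsilon_j(t)u^{-o(1)}$ and $s_j(t)\ge\min\{\varepsilon_j(t),1\}\,u^{o(1)}$.*
3. *$T_j=(\tau_j+O(\gamma))L$. Before $T_j$, we have $s_j^+\ge(\mu_j-C\gamma)s_j$ and $\|A_{>j}\|+\vartheta=o(s_j)$. From $T_j$ on, $s_j\ge\gamma/2$.*
4. *$W_t=\Sigma_r+o(1)$ for $t/L\in I$, where $r\ge1$ and $I$ are as in Theorem 4.1.*
5. *If $K$ is large enough, then $\|W_{\lfloor KL\rfloor}-\Sigma_d\|\le C\vartheta$.*

*Proof.* Let $T$ be the first $t\ge t_3$ at which $\mathrm{dist}(W_t,\mathcal S)>\gamma$, or $b_t^2>\vartheta$, or $t>KL$. Before $T$, the error terms in (A.2) and (A.3) are $O(\vartheta)$. For $t\le T$ and $2\le j\le n$, (A.3) and (A.4) give
$$b_t\le\vartheta u^{-C\gamma},\qquad\|a_j(t)\|\le C\mu_j^{t-t_3}\big(\|a_j(t_3)\|+\vartheta\big)\le\varepsilon_j(t)u^{-o(1)}.\tag{B.2}$$
In particular, the condition on $b$ does not cause the stop at $T$.

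*Growth.* For $t<\min\{T,T_j\}$, Lemma C.3 and (A.2) give
$$s_j^+\ge(\mu_j-C\gamma)s_j-C\|A_{>j}\|^2-C\vartheta .$$
Put $\mu_{n+1}=1$. By (B.2) and Proposition B.4(2),
$$\|A_{>j}(t)\|+\vartheta=o\big(s_j(t_3)\,\mu_{j+1}^{t-t_3}\big).$$
For small $\gamma$ we have $\mu_{j+1}<\mu_j-C\gamma$. So induction gives $\|A_{>j}\|+\vartheta=o(s_j)$ and $s_j^+\ge(\mu_j-C\gamma)s_j$ in this range, with a larger $C$.

Thus $s_j(t)\ge\varepsilon_j(t)u^{C\gamma}$ there. Together with (B.2), this gives $T_j=(\tau_j+O(\gamma))L$, unless $T$ comes first.

*Staying near the path.* By (A.2),
$$W^+=(I+\eta(\Sigma-W))\,W\,(I+\eta(\Sigma-W))+O(\vartheta).$$
The main term preserves diagonal matrices. At a diagonal matrix, its derivative multiplies entry $(l,j)$ by
$$m_lm_j-\eta m_lW_{ll}-\eta m_jW_{jj},\qquad m_l=1+\eta(\sigma_l-W_{ll}).\tag{B.3}$$
Suppose $W_{ll}=\sigma_l$. For $j=l$, the multiplier is $1-2\eta\sigma_l$. For $j>l$ and $W_{jj}\in[0,\sigma_j]$, it lies in $[1-\eta(\sigma_l+\sigma_j),\,1-\eta(\sigma_l-\sigma_j)]$. All these values lie in $[0,1-c]$.

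We proceed in stages $i=2,\dots,d$. Stage 2 starts at $t_3$. Stage $i$ ends at $\lfloor(\tau_{i+1}-\gamma)L\rfloor$, or at $\lfloor KL\rfloor$ if $i=n$. Assume inductively that $W=\Sigma_{i-1}+o(1)$ when stage $i$ starts.

Let $y_t=\max_{l<i,\,j\le n}|(W_t-\Sigma)_{lj}|$. During the stage and up to time $T$, the rows beyond $i$ are $o(1)$ by (B.2). As long as $W_{ii}\le\sigma_i+o(1)$, (B.3) gives
$$y_{t+1}\le(1-c)y_t+Cy_t^2+o(1),\qquad W_{ii}^+=W_{ii}\big(1+\eta(\sigma_i-W_{ii})\big)^2+O(y_t)+o(1).$$
The scalar map in the second relation is increasing on a neighborhood of $[0,\sigma_i]$. It moves each point of $(0,\sigma_i)$ upward, and its derivative at the fixed point $\sigma_i$ lies in $(0,1)$.

Hence $y_t=o(1)$ and $W_{ii}\le\sigma_i+o(1)$ persist. So $\mathrm{dist}(W_t,\mathcal S)=o(1)$, and $T$ does not occur during the stage. At time $T_i$ we have $W_{ii}\ge s_i^2>\gamma^2$. From then on $W_{ii}$ stays above $\gamma^2$, and it enters any fixed neighborhood of $\sigma_i$ within a bounded number of steps. So $W=\Sigma_i+o(1)$ from time $T_i+\gamma L$ to the end of the stage. This closes the induction on $i$.

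*After the last transition.* Once $W=\Sigma_d+o(1)$, redefine $y_t$ using all $l\le d$. If $d=n$, there are no trailing rows. If $d=k$, then $A_{\le d}$ is square with bounded inverse, so $\|A_{>d}\|\le Cy_t$. In both cases $W=\Sigma_d+O(y_t)$, and (B.3) gives
$$y_{t+1}\le(1-c)y_t+Cy_t^2+C\vartheta.$$
This shows that $T>KL$, and it proves item 5.

Points of $\mathcal S$ have nonincreasing diagonals, so $s_j^2=W_{jj}+o(1)$. This completes item 3. Items 1, 2 and 4 follow because $\gamma$ is arbitrary. ∎

**Proposition B.6 (cross term).** *Let $2\le r<d$, with $\ell$ and $\Lambda$ as in Appendix A. For $t=(\tau_r+\theta)L$ in the range $T_r\le t\le(\tau_{r+1}-\gamma)L$,*
$$\|R_t\|+\vartheta=u^{\min\{\ell\Lambda+g\theta,\ \lambda,\ 1\}+O(\gamma)}.$$

*Proof.* Write $A_1=A_{\le r}$ and $A_2=A_{>r}$. Let $Y_1,Y_2$ be the diagonal blocks of $I+\eta(\Sigma-W)$. For $t_3\le t\le(\tau_{r+1}-\gamma)L$, Proposition B.5 gives $\|A_2\|+\vartheta=o(s_r)$, and hence $R=o(1)$.

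Since $W_{21}=RW_{11}$, the update reads
$$A_1^+=Y_1A_1+\tilde E,\qquad A_2^+=Y_2A_2-\eta RW_{11}A_1+O(\vartheta),$$
where $\|\tilde E\|\le C(\|R\|\|A_2\|+\vartheta)=o(s_r)$. The standard perturbation bound for pseudoinverses of full-rank matrices gives
$$(A_1^+)^\dagger=A_1^\dagger Y_1^{-1}+O(\|\tilde E\|/s_r^2).$$
Also $A_1(A_1^+)^\dagger=Y_1^{-1}\big(I-\tilde E(A_1^+)^\dagger\big)=Y_1^{-1}+o(1)$. Therefore
$$R^+=(Y_2R-\eta RW_{11})Y_1^{-1}+o(\|R\|)+O(\vartheta/s_r).$$
The matrix $W$ is diagonal up to $o(1)$, and $W_{22}=o(1)$. So, entrywise,
$$R_{jl}^+=\pi_{jl}R_{jl}+o(\|R\|)+O(\vartheta/s_r),\qquad\pi_{jl}=\frac{\mu_j-\eta W_{ll}}{\mu_l-\eta W_{ll}}\in[c,1-c].\tag{B.4}$$

The multiplier $\pi_{jl}$ increases with $\mu_j$, and it decreases with $\mu_l$ and with $W_{ll}$. Since $W_{ll}\ge W_{rr}-o(1)$, the multiplier $\pi=\pi_{r+1,r}$ exceeds all the others by at least $c$.

Let $\varrho_t=|R_{r+1,r}(t)|$. Suppose that $\varrho_t$ is the largest absolute entry of $R_t$ and that $\vartheta\le\gamma s_r\varrho_t$. Then (B.4) gives $\varrho_{t+1}=(\pi+O(\gamma))\varrho_t$, and this entry is again the largest. Both hypotheses hold at $t_3$, by Proposition B.4(3).

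Before $T_r$ we have $\pi=\mu_{r+1}/\mu_r+O(\gamma)$. So $s_r\varrho_t$ grows by a factor at least $\mu_{r+1}-C\gamma>1$ per step, and the hypotheses persist. It follows that
$$\varrho_{T_r}=u^{O(\gamma)}\,\varepsilon_{r+1}(T_r)/\varepsilon_r(T_r)=u^{\ell\Lambda+O(\gamma)}.$$

From $T_r$ on, $s_r\ge\gamma/2$, and $\pi=e^{-g}+o(1)$ except during $O(\gamma L)$ steps. Hence $\varrho_t=u^{\ell\Lambda+g\theta+O(\gamma)}$ until the first time $\varrho_t<2\vartheta/\gamma^2$. After that time, the contraction in (B.4) keeps $\|R_t\|\le C\vartheta/\gamma^2$. ∎

## C Auxiliary lemmas

**Lemma C.1.**

*(a) (Erdős–Turán–Koksma; [DT97, Theorem 1.21].) For a random point $\Theta$ of $(\mathbb R/\mathbb Z)^D$, any box $\mathcal Q$ and any integer $q_*\ge1$,*
$$|\mathbb P(\Theta\in\mathcal Q)-\mathrm{vol}\,\mathcal Q|\le(3/2)^D\Big(\frac2{q_*+1}+\sum_{0<\|q\|_\infty\le q_*}\big|\mathbb Ee^{2\pi i\langle q,\Theta\rangle}\big|\Big).$$

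*(b) (Cartan; [Lev64, Chapter I, Theorem 11].) Let $h$ be holomorphic on $|y|\le2ea$ with $h(0)=1$, and let $0<\epsilon<1$. On $|y|\le a$, outside discs whose radii sum to at most $4\epsilon a$,*
$$\log|h(y)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|y|\le2ea}|h|.$$

Part (a) is usually stated for finite point sets. The form above follows by the law of large numbers.

**Lemma C.2 (nonresonance).** *For every $z>0$, $\varphi_t\to\sqrt{\sigma_1}$ as $p\to\infty$, uniformly for $t\ge t_2$. Moreover, let $\mathcal K_p\subset\mathbb R^{M+1}$ be sets of size at most $e^{CM^3}$ that do not depend on $z$. Then for almost every $z>0$ and all large $p$,*
$$\Big|\sum_{i=0}^M\kappa_i\varphi_{t_2+i}\Big|\ge e^{-M^7}\|\kappa\|_\infty\qquad\text{for all }\kappa\in\mathcal K_p.$$

*Proof.* Restrict $z$ to a compact interval $[z_0,z_1]\subset(0,\infty)$, and put $\nu=1-2\eta\sigma_1\in(0,1)$. The map $\varphi$ preserves $[0,\sqrt{\sigma_1}]$, and on this interval $\nu\le\varphi'\le\mu_1$.

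Since $\varphi_t\le\rho z\mu_1^t$, we have $\sum_{t<t_1}\varphi_t^2\le C$. Therefore, on $[0,z_1]$,
$$\frac{d\varphi_{t_1}}{dz}=\rho\prod_{t<t_1}(\mu_1-3\eta\varphi_t^2)\ge c.$$
This gives $\varphi_{t_1}\ge cz_0$, which proves the first claim. It also gives $d\varphi_{t_2}/dz\ge p^{-C}$.

*Linearization.* By Koenigs' theorem, there is a function $\psi(y)=\sum_j\psi_jy^j$, holomorphic and injective near a disc $|y|\le12a$, with
$$\psi_0=\sqrt{\sigma_1},\qquad\psi_1=1,\qquad\varphi(\psi(y))=\psi(\nu y).$$
Put $\tilde\psi=\psi-\psi_0$. Comparing the coefficients of $y^j$ for $j\ge2$ gives
$$(\nu-\nu^j)\psi_j=3\eta\sqrt{\sigma_1}\,[y^j]\tilde\psi^2+\eta\,[y^j]\tilde\psi^3 .$$
By induction, all the $\psi_j$ are positive and $\psi_j\ge3\eta\sqrt{\sigma_1}\,\psi_{j-1}$ for $j\ge2$. Thus $\psi_j\ge e^{-CM}$ for $j\le M$.

For large $p$, we have $\varphi_{t_2}=\psi(y(z))$ with $y(z)\in[-a,a]$ and $y'(z)\ge p^{-C}$. Normalize $\|\kappa\|_\infty=1$. The sum in the lemma equals $h(y(z))$, where
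$$h(y)=\sum_i\kappa_i\psi(\nu^iy)=\sum_j\psi_j\Big(\sum_i\kappa_i\nu^{ij}\Big)y^j .$$

*A large coefficient.* The nodes $1,\nu,\dots,\nu^M$ are separated by at least $(1-\nu)\nu^M$. So the coefficients of each of their Lagrange polynomials have absolute sum at most $e^{CM^2}$. These coefficients express each $\kappa_i$ as a combination of the moments $\sum_i\kappa_i\nu^{ij}$ with $0\le j\le M$. Hence one of these moments is at least $e^{-CM^2}$ in absolute value.

Cauchy's estimate now gives $\max_{|y|\le a}|h|\ge e^{-CM^2}$. On the other hand, $\max_{|y|\le12a}|h|\le CM$.

*Conclusion.* Apply Lemma C.1(b) to the normalized function, centered at a maximizer in $|y|\le a$, with radius $2a$ and $\epsilon=e^{-M^4}$. It gives $|h|\ge e^{-CM^6}$ on $[-a,a]$ outside a set of measure $Ce^{-M^4}$.

After a union bound over $\mathcal K_p$, the exceptional values of $z$ have measure at most $p^Ce^{CM^3-M^4}$. This is summable in $p$, so Borel–Cantelli completes the proof. ∎

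**Lemma C.3.** *Let $A_1\in\mathbb R^{j\times k}$ with $j\le d$, and let $s=\sigma_{\min}(A_1)$. Suppose $W_1=A_1A_1^\top$ is within a small $\gamma$ of a diagonal matrix whose $i$-th entry lies in $[0,\sigma_i]$. Then $Y=\mathrm{diag}(\mu_1,\dots,\mu_j)-\eta W_1$ satisfies*
$$\sigma_{\min}(YA_1)\ge(\mu_j-C\gamma-Cs)\,s.$$

*Proof.* We have $\frac12I\preceq Y\preceq2I$ and $\|YW_1-W_1Y\|\le C\gamma$. Choose a unit vector $y$ with $\|A_1^\top Yy\|=\sigma_{\min}(YA_1)\le2s$. Then $\|W_1Yy\|\le Cs$, and so $\|W_1y\|\le C(s+\gamma)$. It follows that $\|Yy\|\ge\mu_j-C(s+\gamma)$. Finally, $\|A_1^\top Yy\|\ge s\|Yy\|$. ∎
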